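# On Minimal Ranks of Fermionic Gaussian Tensors in Ring and Planar Formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal ranks of a tensor train are ranks of unfolding matrices. For the tensor ring format, unfolding ranks give only lower bounds. In this paper, we show that these bounds essentially determine the ranks of every complex fermionic Gaussian tensor, a class that includes all Slater determinants and matchgate tensors. Firstly, for ranks that are powers of two, such a tensor is a limit of tensor rings if and only if the unfolding bounds hold. An exact representation costs only a logarithmic factor in the ranks. Secondly, we give a rounding algorithm for these tensors that runs in polynomial time in exact arithmetic and has near-minimal storage cost. Lastly, we extend the criterion for limits to every planar format with open indices in cyclic order on the boundary. For generic Slater determinants, the resulting ring ranks are essentially the square root of the largest train rank, in any ordering of the indices. We prove related square-root bounds for stabilizer tensors and for polynomials of sums.

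## 1. Introduction

The tensor ring format, or TR-format, writes a tensor $T\in\mathbb C^{n_1\times\cdots\times n_d}$ as

$$T(i_1,\dots,i_d)=\operatorname{Trace}\big(G_1(i_1)\cdots G_d(i_d)\big),\tag{1}$$

where $G_k(i_k)$ is an $r_{k-1}\times r_k$ matrix and $r_d=r_0$. In physics, this is a matrix product state with periodic boundary conditions. Its storage cost is $\sum_k n_kr_{k-1}r_k$. The case $r_0=1$ is the tensor train format, or TT-format [19].

Let $\rho_{ab}$ be the rank of the unfolding of $T$ with row indices $i_{a+1},\dots,i_b$. These numbers are the TT-ranks of the $d$ cyclic shifts of $T$. Cutting the ring in two places shows that

$$r_ar_b\ \ge\ \rho_{ab},\qquad 0\le a<b\le d-1.\tag{2}$$

For $r_0=1$, these inequalities are also sufficient for a representation to exist, and the theory of the TT-format rests on this fact. If they were sufficient for all $r_0$, choosing TR-ranks would be a matter of linear algebra. A tensor whose shifts have TT-ranks at most $\rho$ would then have TR-ranks about $\sqrt\rho$. A parameter count rules this out for general tensors. We show that it holds for all fermionic Gaussian tensors, after rounding ranks to powers of two and allowing limits. No locality, periodicity or genericity is assumed.

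### 1.1. Prior work

Zhao et al. [26] gave algorithms for computing TR-representations. Mickelin and Karaman [17] showed that the storage cost depends strongly on $r_0$ and on the cyclic shift, and that different choices lead to incomparable minimal ranks. They also introduced a rounding procedure, which Batselier [1] showed can miss the minimal ranks. Unfolding ranks characterize tree formats, whereas formats with cycles need not be closed or have unique minimal ranks [16, 25]. Conversions between graphs by rerouting edges appear in [9, 17, 5].

Tensors built as rings can need quadratically larger TT-ranks. Jeannin et al. [13] give such a family and observe an exponent near $1.5$ for a periodic spin chain. Gaussian trains are treated in [21], and Silvi et al. [22] represent Slater determinants of $m$ particles with TT-rank $2^m$. Traces of Clifford matrices give a small representation of the determinant when there is one index per particle [11].

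For planar networks, the closest work is that of Huang and Wen [10] and Galashin and Pylyavskyy [8]. They divide the totally nonnegative orthogonal Grassmannian into cells indexed by chord diagrams, and parametrize these cells by planar networks. Planar matchgate networks are studied in [3, 12]. In coding theory, the analogue of Eq. (2) is the square-root bound for tail-biting trellises [4], which linear trellises do not attain in general [14].

### 1.2. Remaining challenges

The first two questions below are posed in [17], and the third underlies the graph selection procedure of that paper.

- **Choice of TR-rank:** Which rank vectors can represent a given tensor, and which of them is cheapest?
- **Rounding:** Can a representation with excessive ranks be reduced efficiently to one of nearly minimal cost?
- **Choice of graph:** Can one tell whether a tensor fits a given graph with cycles without computing a decomposition?

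### 1.3. Contributions

We answer these questions for fermionic Gaussian tensors, in the following sense.

1. **Characterization of the ranks:** For ranks that are powers of two, a Gaussian tensor is a limit of rings if and only if Eq. (2) holds. It then has an exact representation with ranks larger by a factor of at most $1+2\log_2\min_k r_k$ (Thm. 3.1).
2. **Near-optimal rounding:** In exact arithmetic and polynomial time, a Gaussian tensor can be rounded to a convergent family of rings with at most five times the minimal storage cost. An exact representation loses a further squared logarithm (Thm. 3.4).
3. **Extension to planar formats:** Take any planar graph with open indices in cyclic order on the boundary and ranks that are powers of two. A Gaussian tensor lies in the closure of this format if and only if its unfolding ranks along arcs obey the minimum-cut bounds (Thm. 4.2).
4. **Other classes:** Stabilizer tensors satisfy the ring criterion for limits up to a factor $3\sqrt d$ (Thm. 5.2). A polynomial of degree $p$ in $2m$ sums is a limit of rings of rank $O(p^m)$ for fixed $m$, while trains can need rank of order $p^{2m}$ (Prop. 5.3).

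All results concern exact unfolding ranks. We make no claim about noisy input or numerical stability.

Sec. 2 attaches a chord diagram to each Gaussian tensor. Secs. 3 and 4 treat rings and planar graphs, and Sec. 5 treats the other two classes. Sec. 6 discusses Slater determinants and shows that the main hypotheses are needed.

### 1.4. Notation

We assume $d\ge3$. The set of tensors of the form (1) is $\mathrm{TR}(r)$, and a bar over a set denotes its Euclidean closure. "Analytic" means analytic in $t$ near $t=0$. Standard basis vectors are written $\mathbf e_j$. The product $u\cdot v=\sum_ju_jv_j$ is bilinear, and a subspace is *isotropic* if this product vanishes on it.

The factors of $\mathcal S_n=(\mathbb C^2)^{\otimes n}$ are called *modes*. An *arc* is a cyclically consecutive set of modes, and $T_I$ is the unfolding with row indices in $I$. With the Pauli matrices $\sigma_x,\sigma_y,\sigma_z$, put $P_k=\sigma_z^{\otimes k}$ and

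$$\gamma_{2k-1}=P_{k-1}\otimes\sigma_x\otimes \mathrm{Id},\qquad \gamma_{2k}=P_{k-1}\otimes\sigma_y\otimes \mathrm{Id}.$$

We call $2k-1$ and $2k$ the *positions* of mode $k$. For $v\in\mathbb C^{2n}$, let $\gamma(v)=\sum_jv_j\gamma_j$, so that

$$\gamma(u)\gamma(v)+\gamma(v)\gamma(u)=2(u\cdot v)\,\mathrm{Id}.\tag{3}$$

If $v=(u,u')$ with $u\in\mathbb C^{2k}$, then

$$\gamma(v)=\gamma(u)\otimes \mathrm{Id}+P_k\otimes\gamma(u').\tag{4}$$

## 2. Gaussian tensors and chord diagrams

This section collects the tools used below. Sec. 2.1 defines Gaussian tensors, and Sec. 2.2 encodes their unfolding ranks in a chord diagram. Sec. 2.3 recalls facts on routing and on triangular factorization.

### 2.1. Gaussian tensors

For $T\ne0$, the space $L(T)=\{v:\gamma(v)T=0\}$ is isotropic by Eq. (3), so its dimension is at most $n$.

**Definition 2.1.** A nonzero $T\in\mathcal S_n$ is *(fermionic) Gaussian* if $\dim L(T)=n$. A tensor in $\mathbb C^{n_1\times\cdots\times n_d}$ is Gaussian if it arises from such a tensor by grouping consecutive modes. We write $N_k$ for the number of modes in its first $k$ indices.

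These tensors are also called pure spinors or matchgate tensors. They include the tensor of all principal Pfaffians of a skew-symmetric matrix [3], and the Slater determinants of Sec. 6.1.

Let $K(S)\subset\mathcal S_n$ be the common kernel of the operators $\gamma(v)$ with $v\in S$.

**Lemma 2.2.** *Let $v_1,\dots,v_s$ be a basis of an isotropic space $S\subset\mathbb C^{2n}$.*

*(a) $K(S)$ is the range of $\gamma(v_1)\cdots\gamma(v_s)$ and has dimension $2^{n-s}$. It has no nonzero proper subspace invariant under $\gamma(S^\perp)$.*

*(b) If analytic vectors $v_j(t)$ with $v_j(0)=v_j$ span isotropic spaces $S(t)$, then $K(S(t))$ has an analytic basis. Every analytic family in $K(S(t))$ has analytic coordinates in this basis.*

*Proof.* Extend the $v_j$ to a basis $v_1,\dots,v_n,v_1',\dots,v_n'$ with $v_i\cdot v_j=v_i'\cdot v_j'=0$ and $2v_i\cdot v_j'=\delta_{ij}$. By Eq. (3), the corresponding operators satisfy the canonical anticommutation relations. After a change of basis, they are the standard annihilation and creation operators on $\mathcal S_n$. Both $K(S)$ and the stated range then equal $\mathbf e_0^{\otimes s}\otimes\mathcal S_{n-s}$. The operators with $j>s$ generate all linear maps on this space, which proves (a).

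For (b), choose columns of $\gamma(v_1(t))\cdots\gamma(v_s(t))$ that form a basis of the range at $t=0$. The rank is constant by (a), so they remain a basis for small $t$. Coordinates are analytic by Cramer's rule. ∎

The operator $P_n$ anticommutes with every $\gamma_j$, so it preserves $K(S)$. A Gaussian tensor spans $K(L(T))$, and hence $P_nT=\pm T$.

### 2.2. Cyclic shifts and unfolding ranks

The basis in the next lemma is the minimal-span basis of trellis theory [15]. The matching is the one used in [10, 8] for the nonnegative case.

**Lemma 2.3.** *Let $T\in\mathcal S_n$ be Gaussian.*

*(a) $L(T)$ has a basis $(g_c)$ whose first and last nonzero positions $s_c<e_c$ are $2n$ distinct numbers. The pairs $(s_c,e_c)$ depend only on $T$. We call them the chords of $T$, and their collection its diagram.*

*(b) A cyclic shift of the modes of $T$ is Gaussian, and its diagram is the rotated diagram.*

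*(c) The column space of $T_{\{1,\dots,k\}}$ is $K(S)\subset\mathcal S_k$, where $S$ is spanned by the $g_c$ with $e_c\le2k$. For every arc $I$, the number of chords with exactly one end in $I$ is $2\log_2\operatorname{rank}T_I$.*

*Proof.* (a) Choose a basis of $L=L(T)$ that minimizes $\sum_c(e_c-s_c)$. If two vectors had the same first position or the same last position, the shorter could be used to shorten the longer. If $s_b=e_c$, possibly with $b=c$, then $g_b\cdot g_c\neq0$. Hence all the positions are distinct.

For a set $J$ of positions, let $L_J$ consist of the vectors of $L$ supported in $J$. A linear combination of the $g_c$ begins at the least $s_c$ and ends at the greatest $e_c$ involved. So for an interval $J$, the space $L_J$ is spanned by the $g_c$ whose chords lie in $J$. The dimensions of these spaces determine the chords by inclusion–exclusion.

(b) Since $L=L^\perp$, the projection of $L$ to $\mathbb C^J$ is the orthogonal complement of $L_J$ in $\mathbb C^J$. Therefore $\dim L_{J^c}=n-|J|+\dim L_J$. For an interval $J$, this is the number of chords with both ends in $J^c$. Thus $\dim L_J$ counts the chords in $J$ for every cyclic interval $J$.

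Now move the first mode to the end, and write $P_nT=\eta T$. Let $Z$ be $\sigma_z$ acting on the moved mode. The operators for the new order are

$$Z\gamma_3,\ \dots,\ Z\gamma_{2n},\ ZP_n\gamma_1,\ ZP_n\gamma_2 .$$

Since $P_n\gamma_jT=-\eta\gamma_jT$, the shifted tensor is annihilated by $(v_3,\dots,v_{2n},-\eta v_1,-\eta v_2)$ for every $v\in L$. This map rotates supports, which proves (b).

(c) Let $C$ be the column space, and note that $S=L_{[1,2k]}$. As $P_nT=\pm T$, the space $C$ is invariant under $P_k$. For $(u,u')\in L$, Eq. (4) then gives $\gamma(u)C\subset C$, and $\gamma(u)C=0$ if $u'=0$. The vectors $u$ fill $S^\perp$, so $C=K(S)$ by Lemma 2.2(a).

The rank is therefore $2^{k-\dim S}$, while $2k-2\dim S$ chords leave the first $k$ modes. Part (b) extends this to all arcs. ∎

### 2.3. Routing and triangular factorization

We use the theorem of Okamura and Seymour [18], [20, Ch. 74]. Consider a plane graph with nonnegative integer edge capacities, and a list of pairs of vertices on its outer face. Suppose that:

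- at each vertex, the incident capacity plus the number of ends of pairs is even;
- for each vertex set $U$, the capacity leaving $U$ is at least the number of pairs that $U$ separates.

Then the pairs can be joined by paths so that no edge lies on more paths than its capacity. The paths can be found in polynomial time.

For a connected graph, in which zero capacities are allowed, it suffices to check sets $U$ such that $U$ and its complement are both connected. Indeed, if $U$ violates the condition, then so does one of its components $U'$. So does one of the components of the complement of $U'$, and that component has connected complement.

We also use the Cholesky recursion. A complex symmetric matrix $B$ equals $EE^\top$, with $E$ invertible and lower triangular, exactly when its leading principal minors are nonzero. The rows of $E$ are determined successively by

$$E_{cb}E_{bb}=B_{cb}-\sum_{a<b}E_{ca}E_{ba},\qquad b\le c.\tag{5}$$

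If $B(t)$ is analytic, any such factor of $B(0)$ therefore extends to an analytic factor of $B(t)$. If a row of $B$ begins with $j$ zeros to the left of the diagonal, so does the same row of $E$.

## 3. Conversion to TR-format

Sec. 3.1 proves that Eq. (2) is sufficient for Gaussian tensors. Sec. 3.2 uses this to choose ranks, and Sec. 3.3 gives the rounding algorithm.

### 3.1. Characterization of the ranks

The idea is to send each chord around the ring in one of the two directions, at a cost of a factor $\sqrt2$ on every edge that it uses. The ring obtained in this way can contract to zero. We therefore perturb it and control the order of vanishing.

**Theorem 3.1.** *Let $T\in\mathbb C^{n_1\times\cdots\times n_d}$ be Gaussian, and let $r_0,\dots,r_{d-1}$ be powers of two. The following are equivalent.*

*(i) $T\in\overline{\mathrm{TR}(r)}$.*

*(ii) $r_ar_b\ge\rho_{ab}$ for all $0\le a<b\le d-1$.*

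*(iii) There are an integer $0\le w\le2\log_2r_0$ and cores of ranks at most $r$, polynomial in $t$, such that*

$$\operatorname{Trace}\big(G_1(i_1;t)\cdots G_d(i_d;t)\big)=t^w\,T(i_1,\dots,i_d)+O(t^{w+1}).\tag{6}$$

*When these hold, $T$ has an exact representation with ranks $(r_0,\lambda r_1,\dots,\lambda r_{d-1})$, where $\lambda=1+2\log_2r_0$.*

By Lemma 2.3(b), we may first shift the indices so that $r_0$ is the smallest rank.

*Proof.* Clearly (iii) implies (i). Upper bounds on matrix rank pass to limits, so (i) implies (ii). Assume (ii).

*Step 1: routing.* Regard each chord as a pair of vertices of the $d$-cycle. Give edge $k$, which follows index $k$, the capacity $2\log_2r_k$. Each vertex carries an even number of chord ends. By Lemma 2.3(c), condition (ii) is the cut condition for arcs. The chords can therefore be routed within the capacities.

Call a chord *wrapped* if its path uses edge $0$, and *direct* otherwise. Chords inside a single index are direct. Let $w_k$ be the number of paths on edge $k$, and put $w=w_0=w_d$. Define the *pivot* of a chord to be $e_c$ if it is direct and $s_c$ if it is wrapped. If $f_k$ is the number of pivots in $[1,2N_k]$, then

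$$w_k=w+2N_k-2f_k.\tag{7}$$

To see this, view $2N_k$ as the number of chord ends in $[1,2N_k]$. A direct chord contributes $1$ to the right side if $s_c\le2N_k<e_c$, and $0$ otherwise. A wrapped chord contributes $0$ in that case, and $1$ otherwise.

*Step 2: an isotropic family.* For a direct chord, put $v_c=g_c$. For a wrapped chord, put

$$v_c=\mathbf e_{s_c}+\sum_{b\text{ direct},\ s_b<s_c}\mu_b\,\mathbf e_{s_b},\tag{8}$$

with coefficients chosen so that $g_b\cdot v_c=0$ for every direct $b$. This holds automatically when $s_b>s_c$. The remaining equations form a triangular system with nonzero diagonal entries $g_b(s_b)$. For every chord, the last nonzero position of $v_c$ is now its pivot.

The Gram matrix of the $v_c$ vanishes outside the $w\times w$ block $B$ of wrapped chords. Since $B$ is complex symmetric, there is a square matrix $A$ with $AA^\top=-B$. Put $A(t)=A+t\,\mathrm{Id}$. Let $\Delta(t)$ be the $n\times n$ matrix that equals $AA^\top-A(t)A(t)^\top$ on the wrapped block and vanishes elsewhere.

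Arrange the $v_c$ as rows, in the order of their pivots. The pivot columns form an invertible lower triangular matrix $E$. Using Eq. (5), replace $E$ by an analytic lower triangular $E(t)$ with

$$E(0)=E,\qquad E(t)E(t)^\top=EE^\top+\Delta(t).$$

The new rows $v_c(t)$ still end at their pivots. Their Gram matrix is $-A(t)A(t)^\top$ on the wrapped block and zero elsewhere.

Add $h=\lceil w/2\rceil$ auxiliary modes in front of the others. For wrapped $c$, let $a_c(t)\in\mathbb C^{2h}$ be the corresponding row of $A(t)$, followed by a zero if $w$ is odd. For direct $c$, let $a_c(t)=0$. The vectors

$$\hat v_c(t)=\big(a_c(t),v_c(t)\big)$$

are independent and span an isotropic space.

*Step 3: the cores.* Let $\mathcal H_k(t)\subset\mathcal S_{h+N_k}$ be the common kernel of those $\gamma(\hat v_c(t))$ whose pivots are at most $2N_k$. Lemma 2.2 and Eq. (7) give

$$\dim\mathcal H_k(t)=2^{h+N_k-f_k}=2^{\lceil w_k/2\rceil}\le r_k .$$

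Moreover, $\mathcal H_0=\mathcal S_h$ and $\mathcal H_k\subset\mathcal H_{k-1}\otimes\mathbb C^{n_k}$. Use the standard basis of $\mathcal H_0$ and analytic bases of the other spaces. Expressing each basis in terms of the preceding one gives analytic cores $G_k$. The elements of $\mathcal H_d(t)$ are then the tensors

$$(\alpha,i_1,\dots,i_d)\mapsto\big[G_1(i_1;t)\cdots G_d(i_d;t)\,y\big]_\alpha,\qquad y\in\mathbb C^{2^h}.$$

*Step 4: closing the ring.* By Lemma 2.2(b), there is an analytic $T(t)$ with $T(0)=T$ that is annihilated by $\gamma(v_c(t))$ for all direct $c$. Define

$$Q(t)=\prod_{c\text{ wrapped}}\gamma(\hat v_c(t))=\prod_{c\text{ wrapped}}\big(\gamma(a_c(t))\otimes \mathrm{Id}+P_h\otimes\gamma(v_c(t))\big).$$

The operators $\gamma(\hat v_c(t))$ anticommute and square to zero, and the direct ones annihilate $\mathbf e_\beta\otimes T(t)$. Hence $Q(t)(\mathbf e_\beta\otimes T(t))\in\mathcal H_d(t)$ for each basis vector $\mathbf e_\beta$ of $\mathcal S_h$. It follows that there is an analytic matrix $R(t)$ with

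$$\big[Q(t)(\mathbf e_\beta\otimes T(t))\big](\alpha,i_1,\dots,i_d)=\big[G_1(i_1;t)\cdots G_d(i_d;t)R(t)\big]_{\alpha\beta}.\tag{9}$$

Let $\Gamma=2^{-h}\gamma_w\cdots\gamma_1$, acting on $\mathcal S_h$. The functional $M\mapsto\operatorname{Trace}(M\Gamma)$ extracts the coefficient of $\gamma_1\cdots\gamma_w$ when $M$ is expanded in ordered monomials in the $\gamma_j$.

Expanding $Q(t)$ gives one term for each set $J$ of wrapped chords, with auxiliary factor

$$\pm\Big(\prod_{c\in J}\gamma(a_c(t))\Big)P_h^{\,w-|J|}.$$

There are three cases.

- If $w-|J|$ is even and positive, all monomials in this factor have degree less than $w$.
- If $w-|J|$ is odd, their degrees have the wrong parity, because $P_h$ is a multiple of $\gamma_1\cdots\gamma_{2h}$.
- If $|J|=w$, the extracted coefficient is $\det A(t)$, and the term acts as the identity on $T(t)$.

Eq. (9) therefore gives

$$\operatorname{Trace}\big(G_1(i_1;t)\cdots G_d(i_d;t)R(t)\Gamma\big)=\det(A+t\,\mathrm{Id})\;T(t)(i_1,\dots,i_d).$$

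The determinant is a monic polynomial of degree $w$, so $t^w/\det(A+t\,\mathrm{Id})$ is analytic. Absorb this scalar and $R(t)\Gamma$ into $G_d$, and truncate all cores modulo $t^{w+1}$. This proves (iii).

*Step 5: an exact representation.* We extract a coefficient in the standard way, cf. [2, 6]. Let $\Theta$ be the upper shift matrix of size $w+1$. Replace each core $\sum_jt^jG_{k,j}(i_k)$ by $\sum_j\Theta^j\otimes G_{k,j}(i_k)$. The upper right block of the new product is the coefficient of $t^w$ in the old one. Keeping only the first block row of the first core and the last block column of the last core gives a representation of $T$. Its ranks are at most $(r_0,(w+1)r_1,\dots,(w+1)r_{d-1})$. ∎

*Remark 3.2.* If $T$ is real, we can replace every complex entry by its real $2\times2$ matrix and halve one core. This gives real cores with twice the ranks.

### 3.2. Choice of ranks

Consider the convex program

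$$s^*=\min\Big\{\sum_{k=1}^d n_k2^{x_{k-1}+x_k}\ :\ x_k\ge0,\quad x_a+x_b\ge\log_2\rho_{ab}\ \ (0\le a<b<d)\Big\},\tag{10}$$

where $x_d=x_0$. By Eq. (2), no TR-representation of $T$ costs less than $s^*$.

**Proposition 3.3.** *Let $T$ be Gaussian and put $\rho=\max\rho_{ab}$.*

*(a) The least $r$ with $T\in\overline{\mathrm{TR}(r,\dots,r)}$ satisfies $\sqrt\rho\le r\le\sqrt{2\rho}$.*

*(b) The least storage cost of a rank vector $r$ with $T\in\overline{\mathrm{TR}(r)}$ lies between $s^*$ and $4s^*$.*

*Proof.* The lower bounds follow from Eq. (2). For (a), $\rho$ is a power of two, so one of $\sqrt\rho$ and $\sqrt{2\rho}$ is a power of two, and Thm. 3.1 applies. For (b), apply Thm. 3.1 with $r_k=2^{\lceil x_k\rceil}$, where $x$ is optimal in Eq. (10). ∎

### 3.3. Rounding

The preceding construction can be carried out without forming the full tensor, as in Alg. 1. Our model of computation is exact complex arithmetic, including conjugation, square roots and tests for zero.

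> **Algorithm 1: Gaussian TR-rounding**
>
> **Input:** A TR-representation, with arbitrary ranks, of a Gaussian tensor $T$.
>
> **Output:** Cores satisfying Eq. (6), and an exact TR-representation of $T$.
>
> 1. Compute $L(T)$, its chords and the numbers $\rho_{ab}$.
> 2. Find a feasible $x$ in Eq. (10) of cost at most $\frac54s^*$, and put $r_k=2^{\lceil x_k\rceil}$.
> 3. Shift the indices so that $r_0$ is the smallest rank, and recompute the basis $(g_c)$.
> 4. Route the chords, and compute the $\hat v_c(t)$ modulo $t^{w+1}$.
> 5. For $k=1,\dots,d$, compute $G_k$ from a basis of $\mathcal H_k$ in $\mathcal H_{k-1}\otimes\mathbb C^{n_k}$.
> 6. Solve $\operatorname{Trace}(G_1\cdots G_dR)\equiv t^wT\pmod{t^{w+1}}$ for $R$, and absorb $R$ into $G_d$.
> 7. Return these cores and the exact cores from Step 5 of the proof of Thm. 3.1.

**Theorem 3.4.** *For Gaussian input, Alg. 1 uses a number of operations polynomial in the size of the input representation. After division by $t^w$, its first output converges to $T$ as $t\to0$ and has storage cost at most $5s^*$ for each $t\ne0$. Its second output equals $T$ and has storage cost at most $5(1+2\log_2\min_kr_k)^2s^*$.*

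*Proof.* The storage bounds and the solvability of line 6 follow from Thm. 3.1 and its proof. It remains to bound the cost.

Each $\gamma_jT$ has a TR-representation with the input ranks. The Hermitian Gram matrix of these $2n$ tensors can thus be computed in polynomial time, and its kernel is $L(T)$. The shortening argument of Lemma 2.3(a) finds the chords in $O(n^2)$ row operations. Line 2 is a convex program with $O(d^2)$ linear constraints, solved to constant relative accuracy, and we may restrict it to $x_k\le n$. Line 4 uses polynomial-time routing and elimination on matrices of size $O(n)$.

For line 5, consider a vector $\hat v_c(t)$ whose pivot exceeds $2N_{k-1}$. Its restriction to the first $h+N_{k-1}$ modes is orthogonal to the vectors that define $\mathcal H_{k-1}$. The corresponding operator therefore preserves $\mathcal H_{k-1}$, and so does $P_{h+N_{k-1}}$. We carry the matrices of these at most $n+1$ operators along the sweep. By Eq. (4), they determine both the next kernel and the next set of matrices, through linear algebra in dimension at most $r_{k-1}n_k$.

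The kernel dimensions do not depend on $t$. Elimination therefore divides only by series with nonzero constant term, and it can be performed modulo $t^{w+1}$.

Line 6 is a linear system with at most $(w+1)r_0^2$ unknowns. By coefficient extraction, its columns consist of tensors with TR-ranks at most $(w+1)r_k$. Its normal equations can thus be formed in polynomial time. Finally, every $r_k$ is at most $5s^*$, and $s^*$ is at most the input size. ∎

## 4. Graph-based formats

We now extend the equivalence of (i) and (ii) in Thm. 3.1 to planar graphs. Sec. 4.1 shows how to remove one core from a Gaussian tensor, and Sec. 4.2 iterates this step.

A *planar format* $\mathcal G$ is a loopless multigraph drawn in a disk, together with $n$ *legs* that join vertices to distinct boundary points. The drawing has no crossings, and the legs are numbered in cyclic order. A vertex may carry any number of legs, including none. Each edge $e$ has a rank $r_e$, and each leg has rank $2$.

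Placing arbitrary cores at the vertices and contracting the edges gives a set $\mathrm{TN}(\mathcal G)\subset\mathcal S_n$. For $n=0$, we take this set to be $\mathbb C$. Trees, rings and rings with noncrossing chords are examples, as are the graphs in the selection experiments of [17, Sec. 5.4].

For a set $I$ of modes, consider the sets of edges and legs whose removal separates the boundary points of $I$ from the other boundary points. Let $\operatorname{cut}(I)$ be the least product of ranks over such a set.

### 4.1. Vertex deletion

**Lemma 4.1.** *Let $T\in\mathcal S_n$ be Gaussian, and let $0\le k\le n$ and $\ell\ge0$. Let $\tau'$ be a perfect matching of $[1,2(k+\ell)]$ such that every chord of $\tau'$ inside $[1,2k]$ is a chord of $T$. Then $T$ is a limit of tensors $(\mathrm{Id}\otimes O)T'$, where $T'\in\mathcal S_{k+\ell}$ is Gaussian with diagram $\tau'$ and $O:\mathcal S_\ell\to\mathcal S_{n-k}$ is linear.*

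*Proof.* Order the chords $(s_c,e_c)$ of $\tau'$ by their right ends. Those inside $[1,2k]$ come first, and we call them *old*.

We construct a matrix with one row for each chord and one column for each position. Write $F$ for its square submatrix of left-end columns and $E$ for its square submatrix of right-end columns. The rows span an isotropic space precisely when $EE^\top=-FF^\top$.

Start with the vector $g_c$ of $T$ in each old row and zeros in the other rows. Call the resulting submatrices $F_0$ and $E_0$. Every right end in $[1,2k]$ belongs to an old chord. Hence $E_0$ is supported on the old block, where it is an invertible lower triangular factor of the old block of $-F_0F_0^\top$.

Let $\Pi$ be the permutation matrix with a one in row $c$ and column $s_c$, and put

$$F(t)=(1-t)F_0+t\,\Pi .$$

The leading principal minors of $F(t)F(t)^\top$, and the entries $F(t)_{c,s_c}$, are polynomials that equal $1$ at $t=1$. They are therefore nonzero for all small $t\ne0$. Eq. (5) gives an invertible lower triangular $E(t)$ with $E(t)E(t)^\top=-F(t)F(t)^\top$. We choose its old block to be analytic, with the given value at $t=0$.

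Row $c$ of $F(t)$ is supported in $[s_c,e_c]$. Thus $(F(t)F(t)^\top)_{cb}=0$ whenever $e_b<s_c$. These indices $b$ form an initial segment, so $E(t)_{cb}=0$ for them as well. For small $t\neq0$, the full row $g_c(t)$ consequently begins at $s_c$ and ends at $e_c$. By Lemma 2.2(a), the rows annihilate a Gaussian tensor $T'(t)$, and its diagram is $\tau'$.

Let $S(t)\subset\mathbb C^{2k}$ be the span of the old rows, and put $I=\{1,\dots,k\}$. The columns of $T_I$ lie in $K(S(0))$. By Lemma 2.2(b), there are tensors $T(t)\to T$ such that the columns of $T(t)_I$ lie in $K(S(t))$. For $t\ne0$, this is the column space of $T'(t)_I$, by Lemma 2.3(c). Hence $T(t)=(\mathrm{Id}\otimes O(t))T'(t)$ for some $O(t)$. ∎

### 4.2. The cut criterion

**Theorem 4.2.** *Let $\mathcal G$ be a planar format whose ranks are powers of two, and let $T\in\mathcal S_n$ be Gaussian. Then*

$$T\in\overline{\mathrm{TN}(\mathcal G)}\quad\Longleftrightarrow\quad\operatorname{rank}T_I\le\operatorname{cut}(I)\ \text{ for every arc }I.$$

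*Proof.* An unfolding of a tensor in the format factors through any separating set of edges and legs. The resulting rank bound passes to limits, which proves necessity.

For sufficiency, replace each edge of rank $2^x$ by $x$ parallel edges of rank $2$. This does not change the format. Regard every edge and leg as two *wires*, and label the wires of each leg by the positions of its mode. Call a matching of the positions *routable* if its chords can be joined by walks that together use no wire twice.

*The diagram of $T$ is routable.* Treat the boundary points as vertices, each carrying two chord ends, and give every edge and leg capacity $2$. Add edges of capacity zero, without crossings, to make the graph connected. The parity condition of Sec. 2.3 holds.

Suppose that a vertex set $U$ and its complement are connected. By planarity, the boundary points in $U$ form an arc $I$, possibly empty or full. The capacity leaving $U$ is at least

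$$2\log_2\operatorname{cut}(I)\ \ge\ 2\log_2\operatorname{rank}T_I,$$

and the right side is the number of chords that $U$ separates. The Okamura–Seymour theorem now routes the chords between distinct modes. A chord within one mode is routed out and back along its own leg, which no other path uses.

*Every Gaussian tensor with a routable diagram lies in the closure.* We prove this by induction on the number of vertices. The case $n=0$ is trivial, so let $n>0$.

The legs of two different vertices cannot interleave. Among the vertices with legs, choose $u$ to minimize the difference between the numbers of its last and first legs. Its legs are then consecutive. By Lemma 2.3(b), we may assume that they are $k+1,\dots,n$.

Remove from the disk a thin neighborhood of $u$ and one of its legs, and erase its other legs. What remains is a planar format $\mathcal G'$ with one vertex fewer. Its legs are $1,\dots,k$, followed by the $\ell$ former edges at $u$.

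Every vertex of $\mathcal G$ meets an even number of wires not used by the routing, so these wires decompose into cycles. Cut all the routing walks, and all these cycles, at each visit to $u$. Each leg wire of $\mathcal G'$ is then an end of exactly one piece in $\mathcal G'$. These pieces define a perfect matching $\tau'$ of $[1,2(k+\ell)]$ that is routable in $\mathcal G'$.

A piece with both ends in $[1,2k]$ is an uncut routing walk, so its chord is a chord of $T$. Lemma 4.1 therefore writes $T$ as a limit of tensors $(\mathrm{Id}\otimes O)T'$ in which $T'$ has diagram $\tau'$. By induction, each $T'$ lies in $\overline{\mathrm{TN}(\mathcal G')}$. Using $O$ as the core at $u$ shows that each $(\mathrm{Id}\otimes O)T'$ lies in $\overline{\mathrm{TN}(\mathcal G)}$, and hence so does $T$. ∎

*Remark 4.3.* Once the diagram of $T$ is known, a candidate graph can be tested with $O(n^2)$ minimum-cut computations and no cores.

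## 5. Other classes of tensors

This section proves square-root bounds on rings for stabilizer tensors (Sec. 5.1) and for polynomials of sums (Sec. 5.2).

### 5.1. Addition and stabilizer tensors

We first need an addition rule. It is a form of the degeneration of Strassen [23] and of Vrana and Christandl [24], and we include the proof to obtain the dependence on $d$.

**Lemma 5.1.** *A sum of $M$ tensors in $\mathrm{TR}(r)$ lies in $\overline{\mathrm{TR}(qr)}$ for some integer $q\le3\sqrt{Md}$.*

*Proof.* Index the summands by distinct integer pairs $(a,b)$ with $0\le a<\lceil\sqrt{Md}\rceil$ and $0\le b<\lceil\sqrt{M/d}\rceil$. Denote their cores by $G_k^{ab}$, and put

$$G_k=\sum_{a,b}t^{b^2}\,\mathbf e_{a+(k-1)b}\mathbf e_{a+kb}^\top\otimes G_k^{ab}\quad(k<d),\qquad G_d=\sum_{a,b}t^{-(d-1)b^2}\,\mathbf e_{a+(d-1)b}\mathbf e_a^\top\otimes G_d^{ab}.$$

At most $3\sqrt{Md}$ basis vectors occur. A choice of $(a_k,b_k)$ in each core contributes to the trace only if adjacent subscripts agree. In that case $\sum_{k<d}b_k=(d-1)b_d$, so the exponent of $t$ is $\sum_{k<d}(b_k-b_d)^2$. This vanishes only when all $b_k$ agree, and then all $a_k$ agree. The limit as $t\to0$ is therefore the required sum. ∎

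For $v\in\mathbb F_2^{2n}$, let $W(v)$ act on mode $k$ by $\mathrm{Id},\sigma_x,\sigma_z,\sigma_y$ when $(v_{2k-1},v_{2k})$ is $00,10,01,11$, respectively. Let $\tilde v$ be $v$ with the two positions of each mode exchanged. Then $W(u)$ and $W(v)$ commute exactly when $\tilde u\cdot v=0$.

A nonzero $T$ is a *stabilizer tensor* if $L=\{v:W(v)T=\pm T\}$ has dimension $n$. We again allow consecutive modes to be grouped. Graph states and indicator tensors of binary linear codes are examples. We use two standard facts, for which see [7]:

- A joint eigenspace of $f$ independent commuting operators $W(v)$ on $N$ modes has dimension $2^{N-f}$.
- $\operatorname{rank}T_I=2^{|I|-\dim L_I}$, where $L_I$ consists of the vectors of $L$ supported on the modes in $I$.

**Theorem 5.2.** *Let $T$ be a stabilizer tensor, and let $r_0,\dots,r_{d-1}$ be powers of two satisfying Eq. (2). Then $T$ is a limit of rings with ranks at most $3\sqrt d\,r_k$.*

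*Proof.* For a basis $(g_c)$ of $L$, let $s_c$ be the first nonzero position of $\tilde g_c$, and let $e_c$ be the last nonzero position of $g_c$. They lie in the first and last modes on which $g_c$ is nonzero. Minimizing $\sum_c(e_c-s_c)$ makes the $s_c$ distinct and the $e_c$ distinct. An equality $s_b=e_c$ would give $\tilde g_b\cdot g_c=1$, so we obtain a perfect matching.

For an interval $I$ of modes, the chords inside $I$ give a basis of $L_I$. Hence $2\log_2\operatorname{rank}T_I$ chords leave $I$, and Step 1 of the proof of Thm. 3.1 applies, including Eq. (7).

Put $v_c=g_c$ for direct chords. Define $v_c$ for wrapped chords by Eq. (8), now solving the triangular system $\tilde g_b\cdot v_c=0$. The alternating matrix $(\tilde v_b\cdot v_c)$ of the wrapped chords has some rank $2h$. Put $\kappa=w-2h$. For wrapped $c$, choose vectors $a_c$ spanning $\mathbb F_2^{2h}$ with $\tilde a_b\cdot a_c=\tilde v_b\cdot v_c$. For direct $c$, put $a_c=0$.

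The operators $W(a_c)\otimes W(v_c)$ commute, and they are independent because the pivots are distinct. For signs $\eta\in\{\pm1\}^w$, define

$$Q_\eta=\prod_{c\text{ wrapped}}\big(\mathrm{Id}+\eta_c\,W(a_c)\otimes W(v_c)\big).$$

For fixed $\eta$, all the vectors $Q_\eta(\mathbf e_\beta\otimes T)$ lie in one joint eigenspace. Repeat Step 3 and Eq. (9) with joint eigenspaces in place of kernels. Writing $\operatorname{Trace}_h$ for the partial trace over the auxiliary modes, we find that $(\operatorname{Trace}_hQ_\eta)T$ has TR-ranks at most

$$2^{h+N_k-f_k}=2^{(w_k-\kappa)/2}\le2^{-\kappa/2}r_k.$$

In the expansion of $\operatorname{Trace}_hQ_\eta$, only the sets $J$ with $\sum_{c\in J}a_c=0$ contribute. They form a group of order $2^\kappa$ under symmetric difference. Choose $2^\kappa$ sign vectors so that the maps $J\mapsto\prod_{c\in J}\eta_c$ run through the characters of this group. Summing over these vectors leaves only $J=\emptyset$, so

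$$\sum_\eta\operatorname{Trace}_hQ_\eta=2^{h+\kappa}\,\mathrm{Id}.$$

Thus $T$ is a sum of $2^\kappa$ rings with the ranks above, and Lemma 5.1 completes the proof. ∎

### 5.2. Polynomials of sums

**Proposition 5.3.** *Let $f$ be a polynomial of degree at most $p$ on $\mathbb C^{2m}$. For arbitrary vectors $y_k(i_k)\in\mathbb C^{2m}$, let*

$$T(i_1,\dots,i_d)=f\big(y_1(i_1)+\cdots+y_d(i_d)\big).$$

*Then $T$ is a limit of rings of rank $r=\binom{2p+m}{m}$, and it has an exact representation of rank at most $(p+1)r$.*

*Proof.* Consider the operators $D(y)=\sum_{j=1}^m(y_jz_j+y_{m+j}\,\partial/\partial z_j)$ on $\mathbb C[z_1,\dots,z_m]$. Their commutators are scalars, and the operators $z^\alpha\partial^\beta$ are linearly independent. The span of products of at most $j$ operators $D(y)$, modulo shorter products, is therefore the $j$th symmetric power of $\mathbb C^{2m}$.

Let $f_j$ be the part of $f$ of degree $j$. It defines a linear functional on this span that vanishes on shorter products and sends $D(y)^j/j!$ to $f_j(y)$.

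Let $\hat D(y)$ be the truncation of $D(y)$ to polynomials of degree at most $2p$, a space of dimension $r$. Truncation does not change the action of a product of at most $p$ factors on polynomials of degree at most $p$. That action determines a differential operator of order at most $p$. For $j\le p$, the functional can therefore be written as $\operatorname{Trace}(R_j\,\cdot)$ on the truncated products.

Put $G_k(i_k;t)=\exp\big(t\hat D(y_k(i_k))\big)$ and $y=\sum_ky_k(i_k)$. For $j\le p$, the coefficient of $t^j$ in $G_1\cdots G_d$ represents $D(y)^j/j!$ modulo shorter products. Hence

$$\operatorname{Trace}(R_jG_1\cdots G_d)=t^jf_j(y)+O(t^{j+1}).$$

Absorbing $\sum_jt^{p-j}R_j$ into $G_1$ gives Eq. (6) with $w=p$. Step 5 of the proof of Thm. 3.1 gives the exact representation. ∎

The exponent $m$ is optimal. Take $f=(y_1\cdots y_{2m})^q$, so that $p=2mq$, and let each $y_k$ range over zero and the standard basis vectors. A sum of $p$ or more such vectors can be any point of $\{0,\dots,q\}^{2m}$.

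Any unfolding with at least $p$ indices on each side therefore contains the $2m$-fold Kronecker power of the invertible matrix $\big((a+b)^q\big)_{a,b=0}^q$. Its rank is at least $(q+1)^{2m}$. For fixed $m$ and $d\ge2p$, every train thus needs rank of order $p^{2m}$, and every ring needs rank of order $p^m$.

## 6. Examples

### 6.1. Slater determinants

Let $U\in\mathbb C^{m\times n}$ have rank $m$. For $i\in\{0,1\}^n$ with exactly $m$ ones, let $T(i)$ be the corresponding maximal minor of $U$. Put $T(i)=0$ otherwise. We take $d=n$.

With $b_k=\frac12(\gamma_{2k-1}+\sqrt{-1}\,\gamma_{2k})$ and its adjoint $b_k^*$, we have

$$T=\prod_{a=1}^m\Big(\sum_kU_{ak}b_k^*\Big)\,\mathbf e_0^{\otimes n}.$$

This tensor is annihilated by the $m$ factors, and by $\sum_ky_kb_k$ for every $y\in\ker U$. It is therefore Gaussian. The vectors of $\ker U$ supported in an arc $I$ form a space of dimension at least $|I|-m$, so $\rho_{ab}\le2^m$ by Lemma 2.3.

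For even $m$, Thm. 3.1 shows that $T$ is a limit of rings of rank $2^{m/2}$, with storage cost $2n\cdot2^m$. It also has an exact representation of rank at most $(m+1)2^{m/2}$. Both rank bounds are independent of $n$.

For generic $U$, every unfolding with $m\le|I|\le n-m$ has rank at least $2^m$. Indeed, give $U$ the rows $\mathbf e_{j_a}+\mathbf e_{k_a}$, with distinct $j_a\in I$ and distinct $k_a\notin I$. Then $T_I$ has $2^m$ nonzero entries, in distinct rows and columns, and the lower bound persists generically. For $n\ge2m$, a train in any ordering therefore costs at least $2(n-2m)4^m$.

The search over shifts and divisors in [17, Alg. 2] only considers $r_0\le2$ here. At zero tolerance, Eq. (2) forces its output to cost at least $2(n-2m)4^{m-1}$. For $n\ge4m$, that search misses the minimal storage cost by a factor exponential in $m$.

### 6.2. Negative results

*The Gaussian assumption is needed.* Every $4\times4\times4$ tensor satisfies Eq. (2) with $r=(2,2,2)$. The cores have only $48$ entries, so a generic tensor in this $64$-dimensional space is not in $\overline{\mathrm{TR}(r)}$.

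*The closure is needed.* Take the Slater determinant of $U=(\mathrm{Id}_2\ \ \mathrm{Id}_2\ \ \mathrm{Id}_2)$, with the modes grouped in pairs. Then all $\rho_{ab}=4$. In an exact representation with $r=(2,2,2)$, each core would be an invertible $4\times4$ matrix. The tensor would be equivalent to the trilinear form $\operatorname{Trace}(ABC)$ on $2\times2$ matrices, whose nonzero slices all have rank at least two. But the slice of $T$ with $i_1=(1,1)$ has a single nonzero entry.

*Planarity is needed.* Take a family of cubic expander graphs on $n$ vertices with edge expansion at least $c>0$. Attach one leg to each vertex, and use a fixed rank $2^x$ with $xc\ge1$. Then $\operatorname{cut}(I)\ge2^{\min(|I|,n-|I|)}$ for every set $I$, so every tensor satisfies all the cut bounds. The format has $O(n)$ parameters, whereas the Pfaffian tensors have $\binom n2$.

## 7. Conclusions

For fermionic Gaussian tensors and ranks that are powers of two, the TT-ranks of the cyclic shifts decide membership in the closure of every planar format with boundary indices in that cyclic order. On rings, this determines the minimal ranks up to a constant factor for limits and a logarithmic factor for exact representations. It also yields polynomial-time rounding in exact arithmetic.

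Two questions remain open. The first is whether a comparable criterion holds when the unfoldings are only close to low rank. The second is whether exact representations on general planar graphs can be obtained with an overhead polynomial in the size of the graph and the logarithms of the ranks.
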